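\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{Policy Reciprocity under Mismatched Views:\\ Nearly Linear Simulator Cost When One View Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several agents watch one Markov decision process, each through its own subset of the state variables, and each keeps a $Q$-table over what it sees. Some tables converge to wrong limits, and nobody knows which. We study how many samples the group needs to learn $Q^*$. We assume a finite product state space, a common reward, a simulator that accepts every state, and that $Q^*$ is determined by the observation of some unknown agent. The dynamics are otherwise arbitrary. For $N$ agents with at most $m$ observations each, $A$ actions and effective horizon $H$, we give a protocol that attains uniform error $\varepsilon$ with $\tO(mAH^7/\varepsilon^2)$ adaptive queries, where $N$ enters only through logarithms. The exponents of $m$, $A$ and $\varepsilon$ are optimal even when the right agent is known. Adaptivity is essential: with queries fixed in advance, the worst-case cost is $\widetilde\Theta(m^2AH^3/\varepsilon^2)$, already for two agents. When $N\le m$, our protocol needs only $\tO(mAH^5/\varepsilon^2)$ queries, and the exponent $5$ is optimal in the worst case, against $3$ for a known agent. For larger $N$, the horizon exponent at cost linear in $m$ remains between $5$ and $7$.
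\end{abstract}

\section{Introduction}
Agents in multi-agent reinforcement learning (RL) rarely observe the same variables. Wang \emph{et al.}~\cite{wang} proposed policy reciprocity (PR) for this situation. Each agent sees some coordinates of a global state, and the agents average their $Q$-values over equal and adjacent observations. The aim is to save samples, without delicate tuning, while still reaching the optimal value function $Q^*$. Their analysis is asymptotic. It leaves open how many samples agents with mismatched observations need.

The difficulty is to know whom to trust. An agent whose observation determines $Q^*$ can learn it at the tabular rate. An agent that misses a relevant variable learns a wrong table, and averaging passes its error to the others. Yet every agent's table satisfies the Bellman equation as that agent sees it. If each agent has $m$ possible observations, the evidence against a wrong table can be confined to a fraction of order $1/m^2$ of the states. Covering the joint observations of all pairs of agents costs order $m^2$. Testing the $N$ agents one at a time costs order $N$, and $N=\binom dk$ when every set of $k$ out of $d$ variables is a candidate.

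We show that a simulator on the full product state space avoids both costs. Two tables that disagree identify a subcube of states on which at least one of them violates the Bellman equation. There are about $N^2$ such subcubes, and they can be too small for $\tO(m)$ random states to hit them all. However, among \emph{every} $2m$ agents, these states hit the subcube of some pair. This leaves fewer than $2m$ representatives, which can then be tested directly.

\subsection{Main Contributions}
Let $A$ be the number of actions and $H=1/(1-\gamma)$. We count simulator queries needed to estimate $Q^*$ to uniform error $\varepsilon$, assuming that some unknown agent's observation determines it.

First, $\tO(mAH^7/\varepsilon^2)$ adaptive queries suffice for any number of agents (Theorem~\ref{thm:main}). The protocol takes no tuning parameter beyond a budget and a confidence level, and it satisfies an oracle inequality when no observation determines $Q^*$ exactly. In particular, if $Q^*$ depends on $k$ unknown variables out of $d$, each with $q$ values, then for fixed $A$, $H$ and $\varepsilon$ it can be learned from $q^k\,\mathrm{poly}(k,\log dq)$ queries. No factorization, Bellman completeness or concentrability is needed.

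Second, queries fixed in advance square the dependence on $m$. Their worst-case complexity is $\widetilde\Theta(m^2AH^3/\varepsilon^2)$ (Theorem~\ref{thm:passive}). Thus no rule for combining passively collected information can be linear in $m$ in the worst case. The saving comes from letting the shared tables decide where to sample.

Third, not knowing the right agent has an unavoidable price in the horizon. For $N\le m$, our protocol uses $\tO(mAH^5/\varepsilon^2)$ queries, and no bound of this form holds with an exponent below $5$ (Theorem~\ref{thm:horizon}). We do not close the gap between $5$ and $7$ for larger $N$.

\section{Related Works}
\subsection{Sharing Value Functions among Agents}
PR~\cite{wang} builds on the consensus and innovations scheme of Kar, Moura and Poor~\cite{kar}. Finite-sample speedups are known for federated $Q$-learning when all agents use the same state space~\cite{woo}. We take the observation model and the question from \cite{wang}, but use neither its update rule nor its theorems. Our setting also differs from theirs in having a common reward and a simulator.

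\subsection{Selecting Abstractions and State Variables}
An observation that determines $Q^*$ is a $Q^*$-irrelevant abstraction~\cite{li}, and learning with a known one is classical~\cite{tvr}. The selection methods of \cite{jiang,lee} treat nested candidates. The closest earlier idea is the tournament of Xie and Jiang~\cite{xie}, which compares two value functions on a common refinement of their partitions. Their guarantee requires bounded ratios between transition probabilities and the data distribution. In our model these ratios can be as large as the number of states. Pairwise refinement nevertheless gives the $m^2$ upper bound in Theorem~\ref{thm:passive}, which we regard as the baseline. Recent work assumes coercivity for offline policy evaluation~\cite{laan}, or concentrability for learning with a simulator~\cite{xi}. The latter also separates simulator access from offline data by a factor $H$. The need for adaptive queries with linear features is studied in \cite{johnson}.

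Bounds polylogarithmic in the number of variables are known for exogenous MDPs~\cite{efroni} and sparse linear MDPs~\cite{golowich}. These results need only trajectories, but they restrict the dynamics. For instance, \cite{efroni} assumes factored transitions and reachability, and obtains a polynomial in $q^k$. Assumptions on $Q^*$ alone can be too weak even with a simulator: a linear $Q^*$ may require exponentially many queries~\cite{weisz}. We know of no earlier bound for our problem that is nearly linear in $m$ and polylogarithmic in $N$.

Our proofs borrow pairwise testing from density estimation~\cite{dl}, down-compression from extremal set theory~\cite{frankl}, subsampling in the style of \cite{vv}, and the self-loop construction of \cite{azar}.

\section{Policy Reciprocity under Mismatched Views}
\subsection{Background}
Consider a Markov decision process (MDP) with a finite state space $\cS=X_1\times\dots\times X_d$ and a set $\cA$ of $A$ actions, which may be joint actions. The transitions $P$ and the rewards $r(s,a)\in[0,1]$ are unknown. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. We write $\|\cdot\|$ for the supremum norm. The Bellman operator
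\[
(\cT Q)(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\max_{a'}Q(s',a')
\]
is a $\gamma$-contraction with fixed point $Q^*$.

\begin{definition}[Views]
Agent $i\in[N]$ has a known \emph{view} $O_i\subseteq[d]$ and observes $\Pi_is=(s_c)_{c\in O_i}$. It has $m_i=\prod_{c\in O_i}|X_c|$ possible observations, and $m=\max_im_i$. A \emph{table} of agent $i$ is a function of $(\Pi_is,a)$, also regarded as a function on $\cS\times\cA$. Put
\[
\xi_i=\min\{\|g-Q^*\|:\ g\text{ is a table of agent }i\}.
\]
The agent is \emph{sufficient} if $\xi_i=0$.
\end{definition}

The maps $\Pi_i$ are the observation matrices of \cite{wang}. Even for a sufficient agent, the reward and the next observation may depend on variables it does not see. A \emph{cell} of $O\subseteq[d]$ is the set of all states with prescribed values on $O$. Throughout, $C$ and $c_0$ denote positive absolute constants that may change between occurrences, and $\tO$ hides powers of $\log(NmAH/(\varepsilon\delta))$.

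\subsection{Reciprocity through Witnesses}
A query $(s,a)$ draws a fresh $s'\sim P(\cdot|s,a)$, and each agent $i$ sees $(\Pi_is,a,r(s,a),\Pi_is')$. A coordinator chooses the queries. It receives only tables and scalar test results from the agents. Given a budget $n$ and a confidence level $\delta\in(0,1)$, put
\[
L=\ln\frac{16NAn}{\delta},\qquad
\varphi_0=12H\sqrt{\frac{NL}{n}},\qquad
\varphi_M=12HL^2\sqrt{\frac{MA}{n}}\quad(M\ge1).
\]

The agents begin with $\lfloor n/3\rfloor$ common queries, drawn independently and uniformly from $\cS\times\cA$. Agent $i$ keeps the first $T_i=\lfloor n/(8m_iA)\rfloor$ samples of each observation--action pair. Its \emph{local table} $Q_i$ is the optimal $Q$-function of the resulting empirical MDP on its observations. If $T_i=0$, or some pair has too few samples, it sets $Q_i=0$. In all cases $0\le Q_i\le H$.

\begin{definition}[Witness]
For each unordered pair $i\ne j$, let $D_{ij}=\|Q_i-Q_j\|$ and fix $(s_{ij},a_{ij})$ attaining this norm. The \emph{witness cell} $W_{ij}$ is the cell of $O_i\cup O_j$ that contains $s_{ij}$.
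\end{definition}

Let $R_i=Q_i-\cT Q_i$ be the residual of agent $i$. The difference $(Q_i-Q_j)(\cdot,a_{ij})$ is constant on $W_{ij}$, and $\|\cT Q_i-\cT Q_j\|\le\gamma D_{ij}$. Therefore
\begin{equation}\label{eq:witness}
|R_i(s,a_{ij})|+|R_j(s,a_{ij})|\ge D_{ij}/H\qquad\text{for every }s\in W_{ij}.
\end{equation}
To \emph{test $(s,a)$ at accuracy $\varphi$} means to query it $\lceil H^2L/\varphi^2\rceil$ times. Each agent then computes $\widehat R_i(s,a)$, the sample mean of $Q_i(s,a)-r(s,a)-\gamma\max_{a'}Q_i(s',a')$, from its own observations. Algorithm~\ref{alg} gives the protocol. Ties are broken by agent index.

\begin{algorithm}[h]
\caption{Witness Reciprocity}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Budget $n$, confidence level $\delta$
\STATE Compute the local tables and their witnesses.
\FOR[\emph{screening}]{$M=1,2,4,\dots$ with $\varphi_M\le H$}
\STATE Draw $\lceil 8ML^2\rceil$ fresh independent uniform states. Test each, with every action, at accuracy $\varphi_M$.
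\STATE Call $i$ and $j$ \emph{linked} if one of these states lies in $W_{ij}$.
\STATE Sort the agents with $m_i\le M$ by increasing $\zeta_i$, the largest $|\widehat R_i|$ in these tests.
\STATE In this order, add an agent to the initially empty list $\cL_M$ if it is linked to no current member. Stop if $|\cL_M|=2M$.
\ENDFOR
\STATE Give each $i\in[N]$ the score $\rho_i=\rho_i^0:=\min\big(\{\varphi_0\}\cup\{\varphi_M:i\in\cL_M\}\big)$.
\WHILE[\emph{tournament}]{some pair has $\Delta:=D_{ij}/H\ge8\max(\rho_i,\rho_j)$}
\STATE Test $(s_{ij},a_{ij})$ at accuracy $\Delta/8$.
\STATE Of $i$ and $j$, the agent with the larger $|\widehat R|$ receives the new score $\Delta/4$.
\ENDWHILE
\ENSURE $\widehat Q=Q_{\hat\imath}$, where $\hat\imath$ has the smallest score
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}
\begin{assumption}[Simulator]\label{as:sim}
Every pair in $\cS\times\cA$ can be queried.
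\end{assumption}
\begin{assumption}[One sufficient view]\label{as:suff}
Some agent, of unknown identity, is sufficient.
\end{assumption}

\begin{remark}
The product structure in Assumption~\ref{as:sim} matters. Suppose the only states were the $N$ unit vectors of $\{0,1\}^N$, all absorbing, with reward $1$ at one unknown vector and $0$ elsewhere. If agent $i$ sees coordinate $i$, then $m=2$ and one agent is sufficient. Yet finding the reward takes $\Omega(N)$ queries.
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:sim} hold. For every MDP and every family of views, Algorithm~\ref{alg} makes at most $n$ queries. With probability at least $1-\delta$, both of the following hold:
\begin{align}
\|\widehat Q-Q^*\|&\le C\min_{i}\Big\{H^3\xi_i+H^{7/2}L^2\sqrt{\frac{m_iA}{n}}\Big\},\label{eq:main1}\\
\|\widehat Q-Q^*\|&\le C\min_{i}\Big\{H^2\xi_i+H^{5/2}\sqrt{\frac{(m_iA+N)L}{n}}\Big\}.\label{eq:main2}
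\end{align}
\end{theorem}

By \eqref{eq:main1}, the group attains the best agent's trade-off between approximation error and table size, up to powers of $H$ and $L$. Adding agents with poor views changes this guarantee only through $L$.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:sim} and~\ref{as:suff} hold, and let $\varepsilon\in(0,1]$. Then $\|\widehat Q-Q^*\|\le\varepsilon$ with probability at least $1-\delta$ for a budget of
\[
\tO(mAH^7/\varepsilon^2)\ \text{ for any }N,\qquad\text{and}\qquad \tO(mAH^5/\varepsilon^2)\ \text{ if }N\le mA.
\]
In particular, if $\cS=[q]^d$ and $Q^*$ depends on at most $k$ unknown state coordinates, where $k$ is known, then
\[
q^kAH^7\varepsilon^{-2}\cdot\mathrm{poly}\big(k,\log(dqAH/(\varepsilon\delta))\big)
\]
queries suffice.
\end{corollary}

Apart from solving $N$ tabular MDPs, the work is polynomial in $N,m,A,d$ and $n$. In the last statement $N=\binom dk$, so only the number of queries, and not the running time, is polylogarithmic in $d$.

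\section{Limits of Policy Reciprocity}
Call a learner \emph{$\varepsilon$-correct} for a family of views if, in every MDP satisfying Assumption~\ref{as:suff}, it returns $\widehat Q$ with $\|\widehat Q-Q^*\|\le\varepsilon$ with probability at least $3/4$. Learners may see entire states and may return any function. A learner is \emph{non-adaptive} if it chooses all its queries, possibly at random, before seeing an answer. In this section Assumption~\ref{as:sim} holds, $H\ge4$ and $0<\varepsilon\le10^{-4}$.

The usual tabular lower bound~\cite{azar} takes the following form. It shows that the exponents of $m$, $A$ and $\varepsilon$ in Corollary~\ref{cor} are optimal.

\begin{proposition}\label{prop}
For every family with $m\ge2$, an $\varepsilon$-correct learner needs at least $c_0\,mAH^3/\varepsilon^2$ queries, even if it is told a sufficient agent.
\end{proposition}

\begin{theorem}\label{thm:passive}
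\emph{(a)} Every family of views has an $\varepsilon$-correct non-adaptive learner with $\tO(m^2AH^3/\varepsilon^2)$ queries.

\emph{(b)} For every $A\ge1$ and every even $m\ge4$, there are two views with $m$ observations each for which every $\varepsilon$-correct non-adaptive learner needs at least $c_0\,m^2AH^3/\varepsilon^2$ queries.
\end{theorem}

For $m=2^k$, the example in (b) uses $2k-1$ binary variables. Hence, for $k\ge2$ relevant binary variables out of $d\ge2k-1$ and fixed $A,H,\varepsilon$, the complexity is $2^k$ with adaptive queries and $4^k$ without, up to factors $\mathrm{poly}(k,\log d)$.

\begin{theorem}\label{thm:horizon}
Let $b\ge2$ be an integer, let $p=\lceil2\log_bH\rceil$, and let $k$ be an integer with $bp\le k\le H-p$. There is a family of views with $A=b$, $m=2(k+p+1)b^k2^p$ and $N=b^p+1\le m$ for which every $\varepsilon$-correct learner, adaptive or not, needs at least
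\[
c_0\,\frac{m\,H^{5-2/\log_2b}}{\varepsilon^2\log^3m}
\]
queries.
\end{theorem}

Fix $\eta>0$, choose $b$ with $2/\log_2b<\eta$, and take $k=bp$. The theorem applies for all large $H$, with $A$ constant and $m$ polynomial in $H$. Hence no bound $\tO(mAH^{5-\eta}/\varepsilon^2)$ holds for all families with $N\le m$. Together with Corollary~\ref{cor}, this determines the horizon exponent in that range.

\appendices
\section{Proof of Main Results}
\subsection{Some Existing Results}
\begin{lemma}[Consequence of Lemma 7 in \cite{azar}]\label{lem:azar}
Take an MDP with $K$ state--action pairs and rewards in $[0,1]$. Replace its transitions by their empirical estimates from $T$ independent samples per pair. Let $\iota=\ln(12K/\delta')$, where $\delta'\in(0,1)$. If $T\ge H^3\iota$, then with probability at least $1-\delta'$ the optimal $Q$-function changes by at most $C\sqrt{H^3\iota/T}$ in the supremum norm.
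\end{lemma}

\begin{lemma}[Le Cam's method]\label{lem:lecam}
Let $\cM$ and $\cM'$ have the same rewards, transitions $P$ and $P'$, and optimal $Q$-functions more than $2\varepsilon$ apart. Suppose a learner with a finite budget is $\varepsilon$-accurate with probability at least $3/4$ in both. If $n(s,a)$ counts its queries of $(s,a)$, then
\[
\sum_{s,a}\mathbb E_{\cM}[n(s,a)]\,\KL\big(P(\cdot|s,a)\,\|\,P'(\cdot|s,a)\big)\ge\tfrac12 .
\]
\end{lemma}
Indeed, by the chain rule the sum is the divergence between the two laws of the transcript. The event of being accurate for $\cM$ has probability at least $3/4$ under one law and at most $1/4$ under the other, so Pinsker's inequality gives the bound.

\subsection{Proof of Theorem~\ref{thm:main}}
Write $e_i=\|Q_i-Q^*\|$. Since $\cT$ is a contraction, $\|R_i\|\le2e_i$. We use two lemmas, proved in Appendix~\ref{app:lemmas}. The first is a standard aggregation bound. The second is the source of the linear dependence on $m$.

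\begin{lemma}[Local tables]\label{lem:local}
With probability at least $1-\delta/4$, every agent with $n\ge32m_iAH^3L$ satisfies
\[
e_i\le2H\xi_i+C\sqrt{m_iAH^3L/n}.
\]
\end{lemma}

\begin{lemma}[Witness lemma]\label{lem:hit}
Let $M\ge1$ be an integer and $\delta'\in(0,1)$. Consider at most $N$ agents with $m_i\le M$. For each pair, fix an arbitrary cell $W_{ij}$ of $O_i\cup O_j$. Draw
\[
w\ge8M\ln(2M)\ln(2N/\delta')
\]
independent uniform states. With probability at least $1-\delta'$, every set of $2M$ agents contains a pair $i\neq j$ such that one of these states lies in $W_{ij}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Budget.} Each level has $M\le n/144$, so there are at most $\min(n,2L)$ levels. Since $\varphi_M\le H$, screening at one level costs at most
\[
9ML^2\cdot A\cdot\frac{2H^2L}{\varphi_M^2}=\frac{n}{8L}.
\]
All screening therefore costs at most $n/4$.

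In the tournament $\Delta\le1$. A test that produces the new score $\rho=\Delta/4$ thus costs at most $128H^2L/\Delta^2=8H^2L/\rho^2$. Charge it to the agent whose score changes. Every change at least doubles that score, so agent $i$ is charged at most $\frac83H^2L/(\rho_i^0)^2$ in total. As $|\cL_M|\le2M$, the tournament costs at most
\[
\frac83H^2L\Big(\frac{N}{\varphi_0^2}+\sum_M\frac{2M}{\varphi_M^2}\Big)\le\frac83\cdot\frac{5n}{144}<\frac n{10}.
\]
The algorithm thus always stops within $n$ queries.

\emph{Good event.} The terms averaged in a test lie in an interval of length $H$. Given the past, Hoeffding's inequality shows that an estimate misses its stated accuracy with probability at most $2e^{-2L}$. There are at most $Nn$ estimates, so all are accurate with probability at least $1-\delta/4$.

The witness cells are determined before the screening states are drawn. Conditionally on the local tables, apply Lemma~\ref{lem:hit} at each level with $\delta'=\delta/(4n)$. This is allowed because $\ln(2M)\le L$ and $\ln(2N/\delta')\le L$. No two members of $\cL_M$ are linked. Hence, with probability at least $1-\delta/4$, no list reaches size $2M$, and every agent with $m_i\le M$ is examined for $\cL_M$. Assume these two events and that of Lemma~\ref{lem:local}.

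\emph{Tournament.} By \eqref{eq:witness}, one of the two agents in a test has $|R|\ge\Delta/2$ at the tested pair. The larger absolute estimate is then at least $3\Delta/8$. So the agent that receives the score $\Delta/4$ has $|R|\ge\Delta/4$ there. Consequently $\rho_j\le\max(\rho_j^0,2e_j)$ for all $j$ at all times. At termination, $\hat\imath$ has the smallest score, so $\|\widehat Q-Q_j\|\le8H\rho_j$ for every $j$. Thus
\begin{equation}\label{eq:tour}
\|\widehat Q-Q^*\|\le17He_j+8H\rho_j^0\qquad\text{for every }j.
\end{equation}

Fix an agent $i$. If $n<32m_iAH^3L$, its terms in \eqref{eq:main1} and \eqref{eq:main2} exceed $H/\sqrt{32}$. Both bounds then follow from $\|\widehat Q-Q^*\|\le H$. Otherwise Lemma~\ref{lem:local} applies to $i$, and \eqref{eq:tour} with $j=i$ and $\rho_i^0\le\varphi_0$ gives \eqref{eq:main2}.

\emph{Screening.} Let $M$ be the power of two with $m_i\le M<2m_i$. If $\varphi_M>H$, the term of $i$ in \eqref{eq:main1} exceeds $H/(12\sqrt2)$, and the bound is again immediate. Otherwise we claim that some $j\in\cL_M$ satisfies
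\begin{equation}\label{eq:rep}
e_j\le5He_i+2H\varphi_M.
\end{equation}
If $i\in\cL_M$, take $j=i$. If not, $i$ is linked to some $j\in\cL_M$ with $\zeta_j\le\zeta_i\le2e_i+\varphi_M$. At a tested state $s\in W_{ij}$ we have
\[
|R_i(s,a_{ij})|\le2e_i,\qquad |R_j(s,a_{ij})|\le\zeta_j+\varphi_M\le2e_i+2\varphi_M .
\]
By \eqref{eq:witness}, $D_{ij}\le H(4e_i+2\varphi_M)$, which gives \eqref{eq:rep}. Since $\rho_j^0\le\varphi_M$, substituting into \eqref{eq:tour} yields
\[
\|\widehat Q-Q^*\|\le85H^2e_i+42H^2\varphi_M .
\]
Lemma~\ref{lem:local} and the definition of $\varphi_M$ now give \eqref{eq:main1}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Use a sufficient agent in \eqref{eq:main1} and \eqref{eq:main2}. The error is at most $\varepsilon$ if $n\ge CmAH^7L^4/\varepsilon^2$, or if $n\ge C(mA+N)H^5L/\varepsilon^2$. Since $L$ is logarithmic in $n$, budgets of the stated orders meet these conditions. For the last statement, create one agent for each $k$-subset of $[d]$. Then $m=q^k$ and $\ln N\le k\ln d$.
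\end{proof}

\subsection{Proof of Proposition~\ref{prop}}
The three lower bounds share one construction. \emph{Dead} states are absorbing and pay nothing. At a \emph{live} state, unless stated otherwise, the reward is $1/2$. The process then survives with some probability and moves to a specified live state, or else moves to a fixed dead state. Put
\[
\beta=\gamma^2,\qquad v=\frac1{2(1-\beta)}\in\Big[\frac H4,\frac H2\Big],\qquad
\theta(u,u')=\frac{\beta v+u}{\gamma(v+u')}.
\]
Then $\theta(0,0)=\gamma$, and
\begin{equation}\label{eq:gadget}
\tfrac12+\gamma\,\theta(u,u')\,(v+u')=v+u .
\end{equation}
So survival probability $\theta(u,u')$ gives the value $v+u$ when the next live state has value $v+u'$. We have $\theta(u,u')-\gamma=(u-\beta u')/(\gamma(v+u'))$. For $H\ge4$ and $|u|,|u'|\le1/32$, the denominator is at least $H/8$. It follows that
\begin{equation}\label{eq:theta}
|\theta(u,u')-\gamma|\le\frac1{2H},\qquad
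|\theta(u,u)-\gamma|\le\frac{16|u|}{H^2},\qquad
|\theta(u,u')-\theta(0,u')|\le\frac{8|u|}H .
\end{equation}
In particular these are probabilities. For any two of them,
\begin{equation}\label{eq:kl}
\KL\big(\mathrm{Ber}(\theta)\,\|\,\mathrm{Ber}(\theta')\big)\le\frac{(\theta-\theta')^2}{\theta'(1-\theta')}\le4H(\theta-\theta')^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop}]
Take an agent with $m$ observations, and declare dead the states that give one fixed observation. In the reference MDP, each live state stays in place with probability $\gamma$ under every action. For each of the $(m-1)A$ live observation--action pairs, form an alternative by changing that probability to $\theta(3\varepsilon,3\varepsilon)$. The value of the pair rises from $v$ to $v+3\varepsilon$, and the agent is sufficient in all these MDPs. By \eqref{eq:theta} and \eqref{eq:kl}, the divergence of any query, averaged over the alternatives, is at most $C\varepsilon^2/((m-1)AH^3)$. Averaging Lemma~\ref{lem:lecam} proves the claim.
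\end{proof}

\subsection{Proof of Theorem~\ref{thm:passive}}
\begin{proof}
(a) From common uniform queries, compute a local table $Q_{ij}=Q_{ji}$ for each view $O_i\cup O_j$, including $i=j$. There are at most $N^2$ such views, each with at most $m^2$ observations. Let $i^*$ be sufficient. Every view $O_{i^*}\cup O_j$ is then sufficient. By Lemma~\ref{lem:local}, a budget of $\tO(m^2AH^3/\varepsilon^2)$ gives $\|Q_{i^*j}-Q^*\|\le\varepsilon$ for all $j$, with probability at least $3/4$. Return $\widehat Q=\max_i\min_jQ_{ij}$, taken pointwise. Then
\[
Q^*-\varepsilon\le\min_jQ_{i^*j}\le\widehat Q\le\max_iQ_{ii^*}\le Q^*+\varepsilon .
\]

(b) States are $(z,x,y)\in\{0,1\}\times[m/2]^2$, and a state is live when $z=1$. Agent~1 sees $(z,x)$ and agent~2 sees $(z,y)$. Consider a non-adaptive learner with $n$ queries. Its expected query counts do not depend on the MDP, so some live pair $((1,x_0,y_0),a_0)$ has expected count at most $4n/(m^2A)$. Call $(1,x_0,y_0)$ the hub. Fix $x_1\ne x_0$ and $y_1\ne y_0$, and put $u=2\varepsilon$.

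We define two MDPs, $\cM_1$ and $\cM_2$. Every action other than $a_0$ pays nothing and leads to a dead state. Action $a_0$ acts on live states as follows.
\begin{itemize}
\item If $x\ne x_0$ and $y\ne y_0$, the state stays in place with probability $\gamma$.
\item If exactly one of $x=x_0$ and $y=y_0$ holds, the reward is $(1+u)/2$ in the first case and $(1-u)/2$ in the second. The process survives with probability $\gamma$. Given survival, it moves to the hub with probability $1/(2\beta)<1$, and otherwise to $(1,x_1,y_1)$.
\item The hub stays in place with probability $\theta(u,u)$ in $\cM_1$ and $\theta(-u,-u)$ in $\cM_2$.
\end{itemize}
We claim that on live states
\[
Q^*_{\cM_1}(s,a_0)=v+u\,\mathbb I(x=x_0),\qquad Q^*_{\cM_2}(s,a_0)=v-u\,\mathbb I(y=y_0),
\]
and that all other $Q$-values vanish. For these functions $a_0$ is greedy. The Bellman equation in the first and third cases is \eqref{eq:gadget}. In the second case, the discounted continuation value is $\beta v+u/2$ in $\cM_1$ and $\beta v-u/2$ in $\cM_2$. Adding the reward and using $1/2+\beta v=v$ proves the claim.

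Thus agent $i$ is sufficient in $\cM_i$, and the two optimal $Q$-functions differ by $4\varepsilon$ at the hub. The MDPs differ only at the hub under $a_0$. There the divergence is at most $C\varepsilon^2/H^3$, by \eqref{eq:theta} and \eqref{eq:kl}. Lemma~\ref{lem:lecam} gives
\[
\frac{4n}{m^2A}\cdot\frac{C\varepsilon^2}{H^3}\ge\frac12 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:horizon}}
We build a cycle that incurs a small loss on every pass. In each alternative MDP, one secret action sequence avoids the loss. The learner must either find the single state that this sequence reaches, or detect a signal that is more widespread but $H$ times weaker.

\begin{proof}
Put $\ell=k+p\le H$, $u=192\ell\varepsilon/H\le1/32$ and $\lambda=\beta^\ell u$. Since $\beta^\ell\ge\gamma^{2H}\ge1/16$, we have $\lambda\ge u/16$.

\emph{States and views.} The actions are $[b]$. A state is
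\[
(z,t,x,y)\in\{0,1\}\times\{0,\dots,\ell\}\times[b]^k\times\{0,1\}^{p\times b},
\]
where each entry of the matrix $y$ is a separate coordinate. It is live when $z=1$. Agent $0$ sees $(z,t,y)$. For each $o\in[b]^p$, agent $o$ sees $(z,t,x)$ and the entries $y_{1,o_1},\dots,y_{p,o_p}$. Agent $o$ has $m=2(\ell+1)b^k2^p$ observations. Agent $0$ has $2(\ell+1)2^{bp}\le m$, because $k\ge bp$.

Call $y$ a \emph{transversal} if each row contains exactly one $1$. Fix a live state $s_0$ with $t=0$ and all entries of $y$ equal to $1$. In all our MDPs, a process that survives action $a$ moves as follows.
\begin{itemize}
\item If $t<k$, set $x_{t+1}=a$ and increase $t$ by one.
\item If $k\le t<\ell$, keep entry $a$ of row $t-k+1$ of $y$, set the other entries of that row to zero, and increase $t$ by one.
\item If $t=\ell$, move to $s_0$ when $y$ is a transversal, and otherwise stay in place.
\end{itemize}
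Live states with $t=\ell$ are called \emph{final}.

\emph{The reference MDP.} In $\cM_0$, the survival probability is $\theta(0,\lambda)$ at final transversal states and $\gamma$ elsewhere. Neither the reward nor the evolution of $(z,t,y)$ depends on $x$, so agent $0$ is sufficient.

\emph{The alternatives.} Let $\omega=(\sigma,o)\in[b]^k\times[b]^p$, regarded as a sequence of $\ell$ actions. For a live state define
\[
\chi(s)=\mathbb I\big(x_h=\sigma_h\text{ for all }h\le\min(t,k),\ \text{ and }\ y_{h,o_h}=1\text{ for all }h\le p\big).
\]
The MDP $\cM_\omega$ differs from $\cM_0$ only at final states with $\chi=1$. There the survival probability is $\theta(u,\lambda)$ if $y$ is a transversal, and $\theta(u,u)$ if it is not. We claim that the optimal value of a live state in $\cM_\omega$ is
\[
V(s)=v+\beta^{\ell-t}u\,\chi(s).
\]
If $t<\ell$, action $a$ multiplies $\chi$ by $\mathbb I(a=\omega_{t+1})$. The Bellman backup of $V$ is therefore
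\[
Q(s,a)=v+\beta^{\ell-t}u\,\chi(s)\,\mathbb I(a=\omega_{t+1}),
\]
whose maximum over $a$ is $V(s)$. At a final transversal state, the survival probability is $\theta(u\chi,\lambda)$ and $V(s_0)=v+\lambda$. At any other final state it is $\theta(u\chi,u\chi)$, and the state stays in place. In both cases \eqref{eq:gadget} gives $Q(s,a)=v+u\chi(s)$ for all $a$. This proves the claim. These $Q$-values involve only coordinates seen by agent $o$, so that agent is sufficient.

\emph{Separation.} Let $D=v+\lambda-V^*_{\cM_0}(s_0)$ be the difference of the optimal values at $s_0$. In $\cM_0$, every final transversal state has value $v-\gamma\theta(0,\lambda)D$, by \eqref{eq:gadget}. Every action sequence from $s_0$ reaches such a state after $\ell$ steps, unless the process dies. Hence $V^*_{\cM_0}(s_0)=v-\beta^\ell\gamma\theta(0,\lambda)D$, that is,
\[
D=\frac{\lambda}{1-\beta^\ell\gamma\theta(0,\lambda)}.
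\]
Now $\gamma\theta(0,\lambda)=\beta v/(v+\lambda)\ge\beta(1-\lambda/v)\ge\beta^2$, since $\lambda\le1/2$. Using $1-\beta\le2/H$ and $\ell\ge2$, we get
\[
D\ge\frac{\lambda}{(\ell+2)(1-\beta)}\ge\frac{\lambda H}{4\ell}\ge\frac{uH}{64\ell}=3\varepsilon .
\]
So the optimal $Q$-functions of $\cM_0$ and $\cM_\omega$ are at least $3\varepsilon$ apart.

\emph{Information.} Let $\omega$ be uniform. Only queries at final states can distinguish $\cM_\omega$ from $\cM_0$. We apply \eqref{eq:theta} and \eqref{eq:kl} to the two kinds of final state.
\begin{itemize}
\item A non-transversal state has $\chi=1$ with probability at most $b^{-k}$, and then contributes divergence at most $1024u^2/H^3$.
\item A transversal state has $\chi=1$ with probability $b^{-k-p}\le b^{-k}H^{-2}$, and then contributes divergence at most $256u^2/H$.
\end{itemize}
Every query thus has average divergence at most $1024u^2/(b^kH^3)$. The expected query counts under $\cM_0$ do not depend on $\omega$. Averaging Lemma~\ref{lem:lecam} with $\cM=\cM_0$ therefore gives
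\[
n\ge\frac{b^kH^3}{2048u^2}\ge c_0\frac{b^kH^5}{\ell^2\varepsilon^2}.
\]
Finally, $b^k=m/(2(\ell+1)2^p)$, $2^p\le2H^{2/\log_2b}$ and $\ell\le\log_2m$.
\end{proof}

\section{Proof of Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
Fix an agent with $n\ge32m_iAH^3L$. Define an MDP on its observations by averaging the reward and the law of $\Pi_is'$ uniformly over each cell of $O_i$. Let $\bar\cT$ and $\bar Q$ be its Bellman operator and optimal $Q$-function. For a table $g$, the function $\bar\cT g$ is the cell average of $\cT g$. Choose $g$ with $\|g-Q^*\|=\xi_i$. Then $\|\bar\cT g-g\|\le\|\cT g-g\|\le(1+\gamma)\xi_i$, so
\[
\|\bar Q-Q^*\|\le(1+\gamma)H\xi_i+\xi_i=2H\xi_i .
\]

Each observation--action pair has expected count at least $n/(4m_iA)\ge2T_i$. By Chernoff's bound, it has fewer than $T_i$ samples with probability at most $\exp(-n/(32m_iA))\le e^{-L}$.

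For the analysis, continue the uniform queries indefinitely. The first $T_i$ samples of the pairs are then independent samples from the averaged MDP, and $T_i\ge n/(16m_iA)\ge2H^3L$. Apply Lemma~\ref{lem:azar} with $\delta'=\delta/(16N)$, for which $\iota\le2L$. Estimating the transitions changes $\bar Q$ by at most $C\sqrt{H^3L/T_i}$. By Hoeffding's inequality, each empirical reward is within $\sqrt{L/T_i}$ of its mean, except with probability $2e^{-2L}$. Reward errors of this size change the optimal $Q$-function by at most $H\sqrt{L/T_i}$ more.

There are at most $N$ agents under consideration, each with at most $n$ pairs. Each of the three kinds of failure therefore has total probability at most $\delta/16$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hit}}
\begin{proof}
Let $\mu$ be the uniform measure on $\cS$. Choose a symbol in each $X_c$ and call it $0$. Let $Z_i(s)$ indicate that $s_c=0$ for all $c\in O_i$, so that $\mathbb E_\mu Z_i\ge1/M$. For a set $J$ of agents put
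\[
Y_J=\sum_{i\in J}Z_i,\qquad W_J=\bigcup_{i,j\in J,\ i\ne j}W_{ij}.
\]

\emph{Step 1: compression.} We show that
\begin{equation}\label{eq:comp}
\mu(W_J)\ge\mu(Y_J\ge2).
\end{equation}
Take any family of cells and a coordinate $c$. In every cell that prescribes coordinate $c$, change the prescribed value to $0$. This does not increase the measure of the union. To see this, fix all other coordinates, and consider the cells that meet the resulting line. The change does not affect which cells these are. If one of them leaves $c$ free, the union contains the whole line both before and after. If there are none, the union misses the line both times. Otherwise the union contains at least one point of the line before, and exactly one after.

Apply this operation to every coordinate in turn. The cell $W_{ij}$ becomes $\{Z_i=Z_j=1\}$, and the union of these cells is $\{Y_J\ge2\}$. This proves \eqref{eq:comp}.

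\emph{Step 2: a heavy subset.} Put $\kappa=1/(8M\ln(2M))$. Call a nonempty set $J$ \emph{heavy} if $\mu(W_J)\ge\kappa|J|$. We show that every set $I$ of $2M$ agents contains a heavy set.

Since $\mathbb E_\mu Y_I\ge2$,
\[
\sum_{y=2}^{2M}\mu(Y_I\ge y)=\mathbb E_\mu Y_I-\mu(Y_I\ge1)\ge1 .
\]
Also $\sum_{y=2}^{2M}1/y\le\ln(2M)$. Hence some integer $y\in[2,2M]$ satisfies
\[
\mu(Y_I\ge y)\ge\frac1{y\ln(2M)}.
\]
Form $J\subseteq I$ by keeping each agent independently with probability $2/y$. For a fixed state with $Y_I(s)\ge y$, the variable $Y_J(s)$ stochastically dominates $\mathrm{Bin}(y,2/y)$, and
\[
\mathbb P\big(\mathrm{Bin}(y,2/y)\le1\big)=(3-2/y)(1-2/y)^{y-1}\le3e^{-2}<\tfrac12 .
\]
Here the case $y=2$ is immediate, and for $y>2$ we used $\ln\frac{y}{y-2}\ge\frac2{y-1}$. Since $\mathbb E|J|=4M/y$, we obtain
\[
\mathbb E_J\,\mu(Y_J\ge2)\ge\frac1{2y\ln(2M)}=\kappa\,\mathbb E|J| .
\]
The quantity $\mu(Y_J\ge2)-\kappa|J|$ thus has nonnegative mean. It vanishes for $J=\varnothing$, and $J$ is nonempty with positive probability. So it is nonnegative for some nonempty $J$, which is heavy by \eqref{eq:comp}.

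\emph{Step 3: union bound.} If $J$ is heavy, all $w$ states miss $W_J$ with probability at most $e^{-w\kappa|J|}\le(\delta'/(2N))^{|J|}$. There are at most $N^h$ sets of size $h$. The probability that $W_J$ is missed for some heavy $J$ is therefore at most $\sum_{h\ge1}(\delta'/2)^h\le\delta'$. Outside this event, Step~2 gives the conclusion for every $I$.
\end{proof}

\section*{Conclusions}
With a simulator on a product state space and one sufficient view, agents with mismatched observations can learn $Q^*$ at a cost nearly linear in the size of one table and polylogarithmic in their number. Their disagreements must guide the queries, since sampling fixed in advance has quadratic cost in the worst case. At cost linear in $m$, the optimal horizon exponent is $5$ when $N\le m$. Whether it stays at $5$ for arbitrary $N$, or rises towards our bound of $7$, remains open.

\end{document}
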